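# Grünbaum's Inequality with Multiple Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sequential randomized algorithms for robust feasibility problems often obtain several cuts from one random sample. In the ellipsoid method, $q$ mutually obtuse cuts are known to reduce the volume at least as much as $q$ successive single cuts. We determine what such cuts achieve in the center of gravity method. If $q$ half spaces pass through the centroid of a convex body and their normals are mutually obtuse with respect to its covariance matrix, they keep at most the fraction $(2q)^Ce^{-\sqrt q}$ of its volume, where $C$ is an absolute constant. In every dimension $n\ge q$, such cuts can keep $e^{-1-\sqrt q}$ of a simplex. In sufficiently high dimension, no other choice of the point and the matrix improves the one-step guarantee by more than a polynomial factor in $q$. For an arbitrary family of $q$ cuts through the centroid, a convex program gives the worst-case exponent within a factor $O(\sqrt{\ln 2q})$. The proofs use the thin-shell and slicing theorems. The obtuse bound yields a stopping rule for a stochastic center of gravity method with multiple cuts.

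**Keywords:** Cutting plane methods; Multiple cuts; Grünbaum's inequality; Log-concave distributions; Probabilistic robustness.

## 1. INTRODUCTION

Many design problems in robust control ask for a point that satisfies convex constraints for infinitely many parameter values. The stochastic ellipsoid method (Kanev, De Schutter, and Verhaegen, 2003; Oishi, 2007) samples the parameter and uses each violated constraint to shrink a set containing the solutions. The number of samples it needs is governed by the volume reduction guaranteed for one update.

One sample may violate several constraints. Wada and Fujisaki (2008) exploited this by selecting $q$ subgradients that are mutually obtuse in the metric of the current ellipsoid. They proved that the volume ratio $f(n,q)$ of their update in $\mathbb R^n$ satisfies $f(n,q)<f(n,1)^q$ for $2\le q<n$, so that $q$ obtuse cuts can be counted as $q$ updates. However, one ellipsoid update reduces the logarithm of the volume by only about $1/(2n)$. The center of gravity method reduces it by a constant, because a half space through the centroid keeps at most $1-1/e$ of a convex body (Grünbaum, 1960). It is natural to ask whether the two gains can be multiplied.

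We answer this question by finding the worst-case volume ratio for $q$ cuts through the centroid that are obtuse with respect to the covariance matrix. In every dimension $n\ge q$, it is

$$\exp\bigl(-\sqrt q+O(\ln 2q)\bigr).$$

Thus multiple cuts give an unbounded, dimension-free gain over Grünbaum's inequality, but the gain is of order $\sqrt q$ rather than $q$. The square root is not caused by the choice of the centroid: for a simplex of sufficiently high dimension, every point and every metric admit $q$ orthogonal cuts that keep $e^{-2-\sqrt q}$ of the volume. We also estimate the effect of cuts that are not obtuse, and we derive a stopping rule for the corresponding randomized algorithm. Our constants are absolute but not optimized, so the results are of interest for large $q$.

Several earlier results are related to ours. Grünbaum's inequality has been extended to a single cut that misses the centroid (Bertsimas and Vempala, 2004; Letwin and Yaskin, 2024) and to sections (Myroshnychenko, Stephen, and Zhang, 2018). The closest work is that of Fradelizi, Meyer, and Yaskin (2017), who bound the volume kept by several orthogonal cuts of an isotropic body from *below*. A cutting plane method needs a bound from *above*. Multiple cuts have also been studied for analytic centers (Ye, 1997; Goffin and Vial, 2000), through potential functions rather than volumes.

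Our proofs rest on the slicing and thin-shell theorems of Klartag and Lehec (2025a,b). An exponent of order $\sqrt q$ follows fairly quickly from the former. The exact coefficient requires a stability estimate for covariance matrices under conditioning. To prove it, we use the idea of Eldan and Klartag (2011) of controlling the covariance determinant along an exponential family by a thin-shell bound.

Section 2 formulates the problem and lists the known results that we use. Section 3 presents the algorithm and the volume inequalities. Examples follow in Section 4, and Section 5 concludes. The covariance estimates are proved in Appendix A.

## 2. PROBLEM FORMULATION

The robust feasibility problem is to find a point of

$$\mathcal S\doteq\{z\in\mathbb R^n: v_i(z,\theta)\le0\quad\forall\theta\in\Theta,\ i=1,\dots,m\},$$

where each real-valued function $v_i$ is measurable and is convex in $z$. Given a probability measure $\mathcal P$ on $\Theta$ and $\varepsilon\in(0,1)$, a point $z$ is a *probabilistic solution* if

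$$\mathcal P\{\theta: v_i(z,\theta)\le0,\ i=1,\dots,m\}\ge1-\varepsilon .$$

We seek an algorithm that either returns such a point with risk at most $\delta\in(0,1)$, or certifies that $\mathcal S$ has small volume inside a given initial body.

A subgradient $g_i\ne0$ of a constraint violated at $z$ gives the *cut*

$$\mathcal H_i\doteq\{x: g_i^{\mathrm T}(x-z)\le0\}\supseteq\mathcal S. \tag{1}$$

For $Q\succ0$, we call the cuts *$Q$-obtuse* if $g_i^{\mathrm T}Qg_j\le0$ for $i\ne j$, and *$Q$-orthogonal* if these products vanish. We write $|g|$ for the Euclidean norm and $\|g\|_Q\doteq(g^{\mathrm T}Qg)^{1/2}$.

Let $c$ and $\Sigma$ be the mean and covariance matrix of the uniform distribution on a convex body $\mathcal K\subset\mathbb R^n$. The quantity to be determined is

$$F(n,q)\doteq\sup\frac{\mathrm{Vol}(\mathcal K\cap\mathcal H_1\cap\dots\cap\mathcal H_q)}{\mathrm{Vol}(\mathcal K)},$$

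where the supremum is over all $\mathcal K$ and all $\Sigma$-obtuse cuts at $z=c$.

It is convenient to work with distributions that have log-concave densities. This class contains the uniform distributions on convex bodies. It is closed under taking marginals and under conditioning on convex sets of positive probability, and its densities decay exponentially. A distribution is *isotropic* if its mean is $0$ and its covariance is $I$. We use the following known results.

- **(F1)** If $\xi$ is an isotropic log-concave real variable, then $\Pr\{\xi\ge0\}\ge1/e$ and its density is at most $1$ (Lovász and Vempala, 2007). Moreover, $\mathrm E\,\xi^3\le2$ (Bubeck and Eldan, 2019).
- **(F2)** The standard deviation of a nonnegative log-concave variable is at most its mean (Karlin, Proschan, and Barlow, 1961).
- **(F3)** *Thin-shell theorem.* There is an absolute constant $\tau$ such that $\mathrm{Var}(|X|^2)\le\tau^2p$ for every isotropic log-concave $X$ in $\mathbb R^p$ (Klartag and Lehec, 2025b).
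- **(F4)** *Slicing theorem.* There is an absolute constant $\rho\ge1$ such that every isotropic log-concave density on $\mathbb R^p$ is at most $\rho^p$ (Klartag and Lehec, 2025a, in its standard form for densities).
- **(F5)** If $Y,Y'$ in $\mathbb R^p$ have mean zero, finite second moments, and finite differential entropies $\mathrm H(Y),\mathrm H(Y')$, then
$$\mathrm H(Y)+\mathrm H(Y')\le p\ln2\pi+\sup\mathrm E\,Y^{\mathrm T}Y',$$
where the supremum is over all couplings. This is the symmetrized transport inequality of Fathi (2018), with the squares expanded.

## 3. RANDOMIZED ALGORITHM

The algorithm maintains a convex body that contains the remaining solutions. It does not need the exact centroid $c$ and covariance $\Sigma$ of this body. For a fixed $\beta\in[1,2]$, any $z$ and $Q$ satisfying

$$\|z-c\|_{\Sigma^{-1}}\le0.1,\qquad \Sigma\preceq Q\preceq\beta^2\Sigma \tag{2}$$

are sufficient. An update with $q$ obtuse cuts receives the credit

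$$\varphi(q)\doteq\max\Bigl\{0.3,\ \frac{\sqrt q}{\beta}-C\ln2q\Bigr\},\qquad C\doteq22+5\tau+12\tau^2. \tag{3}$$

We choose an initial convex body $\mathcal K_0$ and a threshold $0<\mu<\mathrm{Vol}(\mathcal K_0)$, and set

$$\bar\ell\doteq\ln\frac{\mathrm{Vol}(\mathcal K_0)}{\mu},\qquad \bar k\doteq\Bigl\lceil\frac{\bar\ell}{0.3}\Bigr\rceil,\qquad \bar\kappa\doteq\Bigl\lceil\ln\frac{\bar k}{\delta}\Big/\ln\frac1{1-\varepsilon}\Bigr\rceil .$$

**Algorithm 1.**

1. Initialize $k:=0$ and $\ell:=0$.
2. If $\ell\ge\bar\ell$ or $\mathcal K_k$ has empty interior, report infeasibility and stop.
3. Compute $z_k$ and $Q_k$ satisfying (2) for $\mathcal K_k$.
4. Draw independent samples from $\mathcal P$ until one violates a constraint at $z_k$. If $\bar\kappa$ samples pass without a violation, return $z_k$ and stop.
5. Compute a subgradient of every constraint violated by this sample. If one is zero, report infeasibility and stop. Otherwise, let $\mathcal K_{k+1}$ be the intersection of $\mathcal K_k$ with all the resulting cuts.
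6. Select $q_k\ge1$ of these cuts that are $Q_k$-obtuse. Set $\ell:=\ell+\varphi(q_k)$ and $k:=k+1$, and return to Step 2.

*Remark 1.* The two stopping tests follow Oishi (2007). The obtuse selection and the idea of a credit depending on $q$ are due to Wada and Fujisaki (2008). Estimates satisfying (2) can be obtained with high probability by random walks (Bertsimas and Vempala, 2004; Lovász and Vempala, 2007). Here we take (2) as given and count only updates and samples of $\theta$.

To justify the credit (3), we first prove an inequality for cuts with arbitrary directions and depths.

**Theorem 2.** Let $X$ be log-concave in $\mathbb R^n$ with mean $c$ and covariance $\Sigma$. Let $g_1,\dots,g_q$ be nonzero vectors with $\|g_1+\dots+g_q\|_\Sigma\le1$, and let $\alpha_1,\dots,\alpha_q\in\mathbb R$. Define

$$r\doteq\sum_{i=1}^q(1+\alpha_i)\|g_i\|_\Sigma,\qquad h\doteq\sqrt q\,\lambda_{\max}\Bigl(\sum_{i=1}^q\frac{\Sigma^{1/2}g_ig_i^{\mathrm T}\Sigma^{1/2}}{\|g_i\|_\Sigma}\Bigr),$$

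$$L\doteq-\ln\Pr\{g_i^{\mathrm T}(X-c)\le-\alpha_i\|g_i\|_\Sigma,\ i=1,\dots,q\}.$$

If $r\ge0$, then

$$L\ge r-\bigl(1+(\tau+2)h\bigr)\ln(1+r)-2h-\tfrac12\tau^2h^2. \tag{4}$$

**Proof.** We may assume that $L<\infty$. Replace $X$ by $-\Sigma^{-1/2}(X-c)$ and $g_i$ by $\Sigma^{1/2}g_i$, and project onto the span of the $g_i$. The law $\pi_0$ of $X$ is now isotropic and log-concave on $\mathbb R^p$ with $p\le q$, and the event becomes

$$g_i^{\mathrm T}X\ge\alpha_i|g_i|,\qquad i=1,\dots,q.$$

Let $\nu$ be the conditional law given this event, with mean $\bar x$ and covariance $S$. For $A\succ0$, define

$$\Delta(A)\doteq\operatorname{tr}(I-A)_+=\sum_j\max\{1-\lambda_j(A),0\}. \tag{5}$$

We first show that the mean must move unless the covariance shrinks. Put $D=(I-S)_+$, so that $0\preceq I-D\preceq S$. Under $\nu$, the variable $g_i^{\mathrm T}X-\alpha_i|g_i|$ is nonnegative and log-concave. By (F2) and the inequality $\sqrt{1-u}\ge1-u$ on $[0,1]$,

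$$g_i^{\mathrm T}\bar x-\alpha_i|g_i|\ge\sqrt{g_i^{\mathrm T}Sg_i}\ge|g_i|-\frac{g_i^{\mathrm T}Dg_i}{|g_i|}.$$

Summing over $i$ and writing $s=\sum_ig_i$, we get

$$s^{\mathrm T}\bar x\ge r-\frac h{\sqrt q}\,\Delta(S). \tag{6}$$

Next we bound $\Delta(S)$ by comparing $\nu$ with an exponential tilt of $\pi_0$. Set

$$t=\frac r{1+r},\qquad w=ts,\qquad \Lambda=\ln(1+r)=-\ln(1-t).$$

Let $\psi(w)=\ln\int e^{w^{\mathrm T}x}d\pi_0$, and let $\Sigma_w$ be the covariance of the log-concave law $d\pi_w=e^{w^{\mathrm T}x-\psi(w)}d\pi_0$. Since $|w|\le t<1$, Lemma 10 (see Appendix A) gives

$$\psi(w)\le\Lambda-t,\qquad \Delta(\Sigma_w)\le1+(\tau\sqrt q+2)\Lambda. \tag{7}$$

The relative entropy of $\nu$ with respect to $\pi_w$ is

$$d=L-w^{\mathrm T}\bar x+\psi(w)\ge0. \tag{8}$$

Apply Lemma 9(2) after the affine map that makes $\pi_w$ isotropic. This gives

$$\Delta(\Sigma_w^{-1/2}S\Sigma_w^{-1/2})\le1+\tau\sqrt{2qd}.$$

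Together with (7) and Lemma 8(2), it follows that

$$\Delta(S)\le\sqrt q\,\bigl(2+(\tau+2)\Lambda+\tau\sqrt{2d}\bigr). \tag{9}$$

Finally, (6)–(9) and $0\le t<1$ yield

$$
\begin{aligned}
L&=d+t\,s^{\mathrm T}\bar x-\psi(w)\\
&\ge t(r+1)-\bigl(1+(\tau+2)h\bigr)\Lambda-2h+\bigl(d-\tau h\sqrt{2d}\bigr).
\end{aligned}
$$

Since $t(r+1)=r$ and $d-\tau h\sqrt{2d}\ge-\tau^2h^2/2$, this is (4). □

The leading term of (4) has coefficient one, and the unspecified constant $\tau$ enters only the error terms. For obtuse cuts, $h$ is bounded, which gives our main inequality.

**Theorem 3.** Let $\mathcal K\subset\mathbb R^n$ be a convex body, and let $z,Q$ satisfy (2). Any $q$ cuts (1) that are $Q$-obtuse satisfy

$$\frac{\mathrm{Vol}(\mathcal K\cap\mathcal H_1\cap\dots\cap\mathcal H_q)}{\mathrm{Vol}(\mathcal K)}\le e^{-\varphi(q)}. \tag{10}$$

In particular, for $1\le q\le n$,

$$F(n,q)\le(2q)^Ce^{-\sqrt q}. \tag{11}$$

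**Proof.** By (F1) and (2), the first cut alone keeps at most $1-1/e+0.1<e^{-0.3}$ of the volume. It remains to treat the second term in (3).

Scale the normals so that $\|g_i\|_Q^2=1/q$, and put $s=\sum_ig_i$. Obtuseness gives $\|s\|_\Sigma\le\|s\|_Q\le1$, and (2) gives

$$\frac1{\beta\sqrt q}\le\|g_i\|_\Sigma\le\frac1{\sqrt q}.$$

The cuts have the form in Theorem 2 with $\alpha_i\|g_i\|_\Sigma=-g_i^{\mathrm T}(z-c)$. Since $|s^{\mathrm T}(z-c)|\le0.1$,

$$0<\frac{\sqrt q}\beta-0.1\le r\le\sqrt q+0.1.$$

To bound $h$, let $G=[g_1\ \dots\ g_q]$ and write $qG^{\mathrm T}QG=I-N$. The matrix $N$ has nonnegative entries and satisfies $N\preceq I$. If $\tilde y$ is the vector of absolute values of the entries of $y$, then

$$-y^{\mathrm T}Ny\le\tilde y^{\mathrm T}N\tilde y\le|y|^2.$$

Hence $G^{\mathrm T}\Sigma G\preceq G^{\mathrm T}QG\preceq(2/q)I$, and therefore

$$h\le\sqrt q\cdot\beta\sqrt q\cdot\frac2q\le4.$$

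Theorem 2 now gives

$$L\ge\frac{\sqrt q}\beta-(9+4\tau)\ln(1.1+\sqrt q)-8.1-8\tau^2\ge\frac{\sqrt q}\beta-C\ln2q,$$

where we use $\ln(1.1+\sqrt q)\le1.1\ln2q$ and $\ln 2q\ge\ln2$. This proves (10). The choice $z=c$, $Q=\Sigma$, $\beta=1$ gives (11). □

*Remark 4.* The proof uses (F3) only in dimensions at most $q$. The earlier Poincaré inequality of Klartag (2023) gives $\tau^2=O(\ln2q)$ in these dimensions. That result alone therefore yields $F(n,q)\le\exp(-\sqrt q+O(\ln^{3/2}2q))$.

We next show that the term $\sqrt q$ cannot be improved, even with a different point and a different metric.

**Theorem 5.** Let $\mathcal K$ be a simplex in $\mathbb R^n$.

1. For $1\le q\le n$, there are $q$ cuts at the centroid that are $\Sigma$-orthogonal and keep at least the fraction
$$e^{-1}(1+q^{-1/2})^{-q}\ge e^{-1-\sqrt q} \tag{12}$$
of the volume.
2. For every $q$ there is $n_0(q)$ with the following property. If $n\ge n_0(q)$, then for every $z\in\mathbb R^n$ and every $Q\succ0$, there are $q$ cuts at $z$ that are $Q$-orthogonal and keep at least $e^{-2-\sqrt q}$ of the volume.

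**Proof.** We begin with statement (1). The barycentric coordinates $\lambda_0,\dots,\lambda_n$ of a uniform point of $\mathcal K$ have means $1/(n+1)$ and covariances proportional to $\delta_{ij}-1/(n+1)$. Define

$$\gamma=\sqrt{\frac{n+1}{nq}},\qquad \xi=\gamma\Bigl(\lambda_0-\frac1{n+1}\Bigr)-\frac1q\sum_{i=1}^q\lambda_i,\qquad \xi_j=\lambda_j+\xi .$$

The affine functions $\xi_1,\dots,\xi_q$ have mean zero. Their covariances are proportional to

$$\delta_{ij}-\frac1q+\frac{\gamma^2n}{n+1}=\delta_{ij}.$$

Thus the half spaces $\{\xi_j\ge0\}$ are $\Sigma$-orthogonal cuts at the centroid.

These cuts keep $\mathcal K\cap\{\xi\ge0\}$. The function $\xi$ is positive only at vertex $0$, so this set is a simplex. Its edge from vertex $0$ toward vertex $i$ has relative length $\frac n{n+1}(1+\frac1{\gamma q})^{-1}$ if $i\le q$, and $\frac n{n+1}$ otherwise. The product of these lengths is its relative volume, and (12) follows from $\gamma q\ge\sqrt q$.

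We turn to statement (2). By affine invariance, take $\mathcal K=\{x\ge0:\sum_i x_i\le n\}$. For fixed $p$, the first $p$ coordinates have density proportional to $(1-\sum_{i\le p}x_i/n)_+^{n-p}$ on the positive orthant. As $n\to\infty$, they converge in total variation to a vector $X$ of independent exponential variables with mean one.

We use only normals supported on these coordinates. It is then enough to find $p$, depending only on $q$, such that every $z\in\mathbb R^p$ and every $Q\succ0$ of order $p$ admit nonzero $Q$-orthogonal vectors $g_j$ with

$$\Pr\{g_j^{\mathrm T}(X-z)\ge0,\ j=1,\dots,q\}\ge\tfrac12e^{-1-\sqrt q}. \tag{13}$$

Indeed, $1/2>1/e$ leaves room for the total variation error, and the signs of all normals may be reversed.

Put $Z=X-\mathrm EX$, which is isotropic. Let $V$ be a subspace of dimension $p-1$ orthogonal to $z-\mathrm EX$, so that $g^{\mathrm T}(X-z)=g^{\mathrm T}Z$ for $g\in V$. Scale $Q$ so that its quadratic form on $V$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_{p-1}=1$. Let $M=1000q^2$ and $p\ge q+2$.

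*Case 1: $\sigma_q\ge M$.* Choose $Q$-orthonormal eigenvectors $b_1,\dots,b_{q-1}$ for the $q-1$ largest eigenvalues and $b_0$ for the smallest. Then $|b_0|=1$. An orthogonal change of this basis gives $Q$-orthonormal vectors

$$g_j=b_0/\sqrt q+y_j,\qquad y_j\in\operatorname{span}\{b_1,\dots,b_{q-1}\},\qquad |y_j|^2\le1/M.$$

By (F1), $\Pr\{b_0^{\mathrm T}Z\ge0.1\}\ge1/e-0.1$. By Chebyshev's inequality, the probability that some $|y_j^{\mathrm T}Z|$ exceeds $0.1/\sqrt q$ is at most $100q^2/M=0.1$. The probability in (13) is therefore at least $1/e-0.2>e^{-2}$, as required.

*Case 2: $\sigma_q<M$.* There is a subspace $V'\subseteq V$ of codimension $q$ in $\mathbb R^p$ on which $|g|^2\le g^{\mathrm T}Qg\le M|g|^2$. Let $f_i$ be the orthogonal projection of the coordinate vector $e_i$ onto $V'$, and put $A_{ij}=f_i^{\mathrm T}Qf_j$. Then $0\preceq A\preceq MI$, and

$$\sum_i|f_i-e_i|^2=q,\qquad \sum_jA_{ij}^2\le M^2\quad\text{for each }i.$$

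Fix $\eta\in(0,1/2)$. All but at most $q/\eta^2$ indices satisfy $|f_i-e_i|\le\eta$, and hence $A_{ii}\in[1/4,M]$. At least a fraction $1/\lceil M/\eta\rceil$ of these indices have $A_{ii}$ in one interval of length $\eta$. Moreover, each row of $A$ has at most $M^2/\eta^2$ entries of absolute value greater than $\eta$.

If $p$ is large in terms of $q$ and $\eta$, greedy selection therefore gives $q+1$ indices, renamed $0,\dots,q$, such that

$$|f_i-e_i|\le\eta,\qquad |A_{ii}-A_{00}|\le\eta,\qquad |A_{ij}|\le\eta\quad(i\ne j).$$

Let $A'$ be the corresponding submatrix and define

$$[\tilde f_0\ \dots\ \tilde f_q]=[f_0\ \dots\ f_q]\,(A'/A_{00})^{-1/2},\qquad g_j=\tilde f_j-\frac1q\sum_{i=1}^q\tilde f_i+\frac{\tilde f_0}{\sqrt q}.$$

The $\tilde f_i$ lie in $V$ and are $Q$-orthogonal with equal $Q$-norms. Hence so are $g_1,\dots,g_q$.

As $\eta\to0$, we have $|\tilde f_i-e_i|\to0$ uniformly in $p$, $z$, and $Q$. Consequently, the mean square distance between $g_j^{\mathrm T}Z$ and

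$$X_j-\bar X+\frac{X_0-1}{\sqrt q},\qquad \bar X=\frac1q\sum_{i=1}^qX_i,$$

tends to zero uniformly. These $q$ variables are all strictly positive on the event $X_0>1+\sqrt q\,\bar X$. That event has probability $e^{-1}(1+q^{-1/2})^{-q}\ge e^{-1-\sqrt q}$. Choosing first $\eta$ small and then $p$ large proves (13). □

Theorems 3 and 5 together give

$$e^{-1-\sqrt q}\le F(n,q)\le(2q)^Ce^{-\sqrt q},\qquad 1\le q\le n.$$

They also show that the centroid and the covariance matrix are optimal, up to a polynomial factor in $q$, for one-step guarantees that hold for all convex bodies in all dimensions.

Obtuseness is not the only source of volume reduction. For an arbitrary family of nonzero normals $G=[g_1\ \dots\ g_q]$, let $\Gamma=G^{\mathrm T}\Sigma G$ have rank $p$. Choose $a_1,\dots,a_q\in\mathbb R^p$ with Gram matrix $\Gamma$, and consider the convex program

$$J(\Gamma)\doteq\min\bigl\{|b|-\ln\det T:\ 0\prec T\preceq I,\ \ |Ta_i|\le a_i^{\mathrm T}b,\ i=1,\dots,q\bigr\}.$$

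Its constraints say that the ellipsoid $\{b+Ty:|y|\le1\}$ lies in the cone $\{x:a_i^{\mathrm T}x\ge0\ \forall i\}$. We set $J=\infty$ if it is infeasible. Otherwise the minimum is attained, because the level sets are compact. Since $|b|\ge\lambda_{\min}(T)$, we always have $J\ge1$.

**Theorem 6.** Let $\omega\doteq\sqrt{2\pi e}\,\rho$.

1. Any $q$ cuts at the centroid of a convex body with $G^{\mathrm T}\Sigma G=\Gamma$ keep at most $\exp(-J(\Gamma)/(4\omega))$ of its volume.
2. If $J(\Gamma)<\infty$, there are a convex body, in some dimension, and $q$ cuts at its centroid with $G^{\mathrm T}\Sigma G=\Gamma$ that keep at least $\exp(-3-\sqrt{2\ln4q}\,J(\Gamma))$ of its volume.
3. Suppose that $\Gamma\succ0$, and let $\mathcal C\subset\mathbb R^q$ be a closed convex cone with $y^{\mathrm T}\Gamma^{-1}y'\ge0$ for all $y,y'\in\mathcal C$. Then the conic cut $G^{\mathrm T}(x-c)\in\mathcal C$ keeps at most $\exp(-\sqrt q/(9\omega))$ of the volume.

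**Proof.** We first treat statements (1) and (3). After normalization and projection as in Theorem 2, the fraction kept is $e^{-L}=\pi_0(\mathcal A)$, where $\pi_0$ is isotropic and log-concave on $\mathbb R^p$. In (1), $\mathcal A=\{x:a_i^{\mathrm T}x\ge0\ \forall i\}$. In (3), $p=q$ and $\mathcal A=\Gamma^{-1/2}\mathcal C$.

We may assume that $L<\infty$. Let $\nu$ be $\pi_0$ conditioned on $\mathcal A$, with mean $\bar x$ and covariance $S$. In both cases $\mathcal A$ lies in a half space through the origin, so $\bar x\neq0$, and (F1) gives $L>0.45$. Using (8) and Lemma 10 with $w=\bar x/(2|\bar x|)$, we obtain

$$|\bar x|\le2L+2\ln2-1\le3L. \tag{14}$$

Since $\nu\le e^L\pi_0$, (F4) shows that the marginal $\nu_E$ on any subspace $E$ satisfies

$$\mathrm H(\nu_E)\ge-L-(\dim E)\ln\rho. \tag{15}$$

For statement (1), let $E$ be spanned by the eigenvectors of $S$ whose eigenvalues $\lambda_j$ are smaller than $\omega^{-2}$. The Gaussian maximizes entropy for a given covariance, so $\mathrm H(\nu_E)\le\frac12\sum_j\ln(2\pi e\lambda_j)$, with the sum over these eigenvalues. Let $T$ be obtained from $\omega S^{1/2}$ by truncating its eigenvalues at $1$, and put $b=\omega\bar x$. Then (15) gives $-\ln\det T\le L$, and (F2) gives

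$$|Ta_i|\le\omega\sqrt{a_i^{\mathrm T}Sa_i}\le a_i^{\mathrm T}b .$$

By (14), $J\le(3\omega+1)L\le4\omega L$.

For statement (3), let $X$ and $X'$ both have law $\nu$. Under any coupling $X^{\mathrm T}X'\ge0$, and thus $-\mathrm E(X-\bar x)^{\mathrm T}(X'-\bar x)\le|\bar x|^2$. Applying (F5) to $Y=X-\bar x$ and $Y'=-q(X'-\bar x)/|\bar x|^2$ gives

$$2\,\mathrm H(\nu)\le q\ln\frac{2\pi e|\bar x|^2}q .$$

With (14) and (15), this implies $3L\ge\sqrt q\,e^{-L/q}/\omega$. If $L\le q$, then $L\ge\sqrt q/(3e\omega)\ge\sqrt q/(9\omega)$. If $L>q$, the conclusion is immediate.

Finally, we prove statement (2). Let $(b,T)$ be optimal, and put $u=b/|b|$ and $t=\sqrt{2\ln4q}$. Define

$$\mathcal W=\{x:|a_i^{\mathrm T}x|\le t|Ta_i|\ \ \forall i\}.$$

By the union bound, $T^{-1}\mathcal W$ has standard Gaussian measure at least $1/2$. Since $T$ is a contraction, $\mathcal W$ has Gaussian measure at least $\frac12\det T$. By symmetry, half of this measure lies in $\{u^{\mathrm T}x\ge0\}$. Also, $tb+\mathcal W\subseteq\mathcal A$, with $\mathcal A$ as in statement (1).

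Let $f$ be the isotropic log-concave density under which $u^{\mathrm T}x+1$ is exponential with mean one and the component orthogonal to $u$ is an independent standard Gaussian. For $u^{\mathrm T}x\ge0$, the value $f(tb+x)$ is at least $e^{-1-t|b|}$ times the standard Gaussian density at $x$. This follows from $e^{-y}\ge e^{-y^2/2}/\sqrt{2\pi}$. Therefore

$$\int_{\mathcal A}f\ge\tfrac14e^{-1-t|b|}\det T>e^{-3-tJ}. \tag{16}$$

To obtain a convex body, consider

$$\{(x,y)\in\mathbb R^p\times\mathbb R^N:|y|\le1+N^{-1}\ln f(x)\}.$$

Its $x$-marginal has density proportional to $(1+N^{-1}\ln f)_+^N\le f$. By dominated convergence, this marginal tends to $f$ in total variation as $N\to\infty$, and its mean $c_N$ and covariance $\Sigma_N$ tend to $0$ and $I$. The cuts $a_i^{\mathrm T}\Sigma_N^{-1/2}(x-c_N)\ge0$ pass through the centroid and have Gram matrix $\Gamma$. For large $N$, the strict inequality (16) gives the required bound. □

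Statements (1) and (2) determine the worst-case exponent of any finite family of central cuts within a factor $O(\sqrt{\ln2q})$, using only its Gram matrix. Statement (3) extends the order $\sqrt q$ to infinite families, provided that the cone they keep is acute.

We close this section with the guarantees for Algorithm 1.

**Theorem 7.** Suppose that (2) holds at every execution of Step 3.

1. The algorithm makes at most $\bar k$ updates and draws at most $\bar\kappa\bar k$ samples.
2. If every update selects $q$ obtuse cuts, then $\bar k$ in statement (1) can be replaced by $\lceil\bar\ell/\varphi(q)\rceil$.
3. The probability that it returns a point that is not a probabilistic solution is at most $\delta$.
4. If it reports infeasibility, then $\mathrm{Vol}(\mathcal S\cap\mathcal K_0)\le\mu$.

**Proof.** A candidate is tested only while $\ell<\bar\ell$. Each test draws at most $\bar\kappa$ samples and leads to at most one update, which increases $\ell$ by $\varphi(q_k)\ge0.3$. This gives statements (1) and (2).

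Conditionally on the past, a candidate that is not a probabilistic solution passes Step 4 with probability at most $(1-\varepsilon)^{\bar\kappa}\le\delta/\bar k$. A union bound gives statement (3).

For statement (4), a zero subgradient of a violated constraint implies $\mathcal S=\emptyset$. Otherwise $\mathcal S\cap\mathcal K_0\subseteq\mathcal K_k$ throughout, and Theorem 3 gives $\mathrm{Vol}(\mathcal K_k)\le e^{-\ell}\mathrm{Vol}(\mathcal K_0)$. Hence $\mathrm{Vol}(\mathcal K_k)\le\mu$ whenever Step 2 stops the algorithm. □

For large $q$, the update bound in statement (2) is about $\beta\bar\ell/\sqrt q$. The bound from Grünbaum's inequality alone is of order $\bar\ell$, and that of Wada and Fujisaki (2008) is about $2(n+1)\bar\ell/q$. The two multiple-cut methods measure obtuseness with different matrices, neither guarantees that many obtuse cuts will occur, and an ellipsoid update is much cheaper than Step 3.

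## 4. EXAMPLES

We give three illustrations of the inequalities.

First, consider $q$ cuts at the centroid that are $\Sigma$-orthogonal. They keep exactly $2^{-q}$ of an ellipsoid, while the cuts of Theorem 5(1) keep much more of a simplex. Table 1 compares these fractions with the guarantee for $q$ successive single cuts, each made at the new centroid.

*Table 1. Fractions of the volume kept by $q$ cuts*

| $q$ | 9 | 25 | 100 |
|---|---|---|---|
| Ellipsoid, $2^{-q}$ | $2.0\times10^{-3}$ | $3.0\times10^{-8}$ | $7.9\times10^{-31}$ |
| Successive cuts, $(1-1/e)^q$ | $1.6\times10^{-2}$ | $1.0\times10^{-5}$ | $1.2\times10^{-20}$ |
| Simplex, at least | $2.7\times10^{-2}$ | $3.8\times10^{-3}$ | $2.6\times10^{-5}$ |

In fact, (12) gives $F(n,q)>F(n,1)^q$ whenever $9\le q\le n$. The inequality that holds for the ellipsoid update is thus reversed for the center of gravity method.

Second, consider shallow cuts. Let $X$ be isotropic and log-concave in $\mathbb R^q$, and let $\alpha\ge-1$. Theorem 2 with $g_i=-e_i/\sqrt q$ has $h=1$ and gives

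$$\Pr\{X_i\ge\alpha\ \ \forall i\}\le e^{2+\tau^2/2}(1+r)^{\tau+3}e^{-r},\qquad r=(1+\alpha)\sqrt q .$$

For each fixed $\alpha>-1$, this tends to zero as $q\to\infty$. For $\alpha=-1$, the probability equals one when the $X_i+1$ are independent exponential variables. Hence one standard deviation is the exact threshold for how far many orthogonal cuts can be backed off while still being certain to remove almost all the mass.

Third, consider a matrix inequality $V(z,\theta)\preceq0$ that is affine in $z$. Suppose that $V(c,\theta)$ has $N$ positive eigenvalues, with orthonormal eigenvectors forming the columns of $U$. Every solution $x$ satisfies the matrix cut

$$U^{\mathrm T}\bigl(V(x,\theta)-V(c,\theta)\bigr)U\preceq0 .$$

Assume that, for $x$ uniform on $\mathcal K$, the covariance of this symmetric matrix is a positive multiple of the identity in the trace inner product. The semidefinite cone is acute in that inner product. Theorem 6(3) with $q=N(N+1)/2$ then shows that the cut keeps at most $\exp(-N/(13\omega))$ of the volume.

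## 5. CONCLUSION

We have extended Grünbaum's inequality to multiple cuts. In the worst case, $q$ cuts at the centroid that are obtuse with respect to the covariance matrix reduce the logarithm of the volume by $\sqrt q+O(\ln2q)$. The simplex attains this value, and in high dimension no other point or metric improves the leading term of the one-step guarantee. The inequality gives a stopping rule for a stochastic center of gravity method, and a convex program estimates the effect of finite families that are not obtuse.

Two questions remain. We do not know whether the coefficient one persists for all acute cones in Theorem 6(3). Also, Theorem 5 concerns a single update, so it leaves open whether an adaptive choice of metric can do better on average over a long run.

## Appendix A. COMPLEMENTS TO THEOREM 2

Recall the definition (5) of $\Delta$. We write $A_E$ for the restriction of the quadratic form $A$ to a subspace $E$.

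**Lemma 8.** Let $A,B\succ0$ have order $p$.

1. For every $y\in\mathbb R^p$, there is a subspace $E\perp y$ with $\Delta(A)\le1+\dim E-\operatorname{tr}A_E$.
2. $\Delta(A^{1/2}BA^{1/2})\le\Delta(A)+\Delta(B)$.

**Proof.** Let $E_0$ be spanned by the eigenvectors of $A$ with eigenvalues below one, so that $\Delta(A)=\operatorname{tr}(I-A)_{E_0}$. The subspace $E=E_0\cap y^\perp$ omits at most one direction of $E_0$. That direction contributes at most one to the trace, which proves statement (1).

For statement (2), let $A_0$ and $B_0$ be obtained by truncating the eigenvalues of $A$ and $B$ at one. Monotonicity of ordered eigenvalues gives

$$\lambda_j(A^{1/2}BA^{1/2})\ge\lambda_j(A^{1/2}B_0A^{1/2})=\lambda_j(B_0^{1/2}AB_0^{1/2})\ge\lambda_j(B_0^{1/2}A_0B_0^{1/2}).$$

The last eigenvalues lie in $[0,1]$. Hence

$$\Delta(A^{1/2}BA^{1/2})\le p-\operatorname{tr}(A_0B_0)=\Delta(A)+\Delta(B)-\operatorname{tr}\bigl((I-A_0)(I-B_0)\bigr),$$

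and the final trace is nonnegative. □

The next two lemmas share one calculation. Suppose that the laws proportional to $e^{t\phi}d\pi_0$ on $\mathbb R^p$ are log-concave, with means $c_t$ and covariances $\Sigma_t$. Differentiation under the integral gives

$$\frac{d}{dt}\ln\det\Sigma_t=\mathrm{Cov}_t\bigl(\phi(X),\,|\Sigma_t^{-1/2}(X-c_t)|^2\bigr).$$

For the linear and quadratic $\phi$ used below, this is justified by exponential decay. The Cauchy–Schwarz inequality and (F3) imply

$$\Bigl|\frac d{dt}\ln\det\Sigma_t\Bigr|\le\tau\sqrt{p\,\mathrm{Var}_t\,\phi(X)}. \tag{A.1}$$

For linear $\phi$, this estimate goes back to Eldan and Klartag (2011).

**Lemma 9.** Let $\pi_0$ be isotropic and log-concave on $\mathbb R^p$.

1. For every $t\ge0$,
$$\ln\int e^{t(p-|x|^2)}d\pi_0\le\tfrac12\tau^2pt^2.$$
2. If a law $\nu$ has covariance $S\succ0$ and relative entropy $d$ with respect to $\pi_0$, then
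$$\Delta(S)\le1+\tau\sqrt{2pd}.$$

**Proof.** Take $\phi(x)=-|x|^2$ in (A.1), and let $u(t)=p-\mathrm E_t|X|^2$. Then $u(0)=0$ and $u'(t)=\mathrm{Var}_t(|X|^2)\ge0$. Since $1-\lambda\le-\ln\lambda$ for $\lambda>0$,

$$u(t)\le p-\operatorname{tr}\Sigma_t\le-\ln\det\Sigma_t\le\tau\sqrt p\int_0^t\sqrt{u'(s)}\,ds\le\tau\sqrt{p\,t\,u(t)}.$$

Thus $u(t)\le\tau^2pt$. The left side of statement (1) equals $\int_0^tu(s)\,ds$, so that statement follows.

For statement (2), apply Lemma 8(1) to $S$, with $y$ the mean of $\nu$. Let $j=\dim E$, and let $\Pi$ be the orthogonal projection onto $E$. The case $j=0$ is immediate. Otherwise, $\operatorname{tr}S_E=\int|\Pi x|^2d\nu$ because $E\perp y$. The entropy inequality $\int\phi\,d\nu\le d+\ln\int e^\phi d\pi_0$, together with statement (1) for the marginal of $\pi_0$ on $E$, gives

$$j-\operatorname{tr}S_E\le\inf_{t>0}\Bigl(\frac dt+\frac{\tau^2jt}2\Bigr)=\tau\sqrt{2jd}\le\tau\sqrt{2pd}.\qquad\square$$

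**Lemma 10.** Let $\pi_0$ be isotropic and log-concave on $\mathbb R^p$. Let $|w|\le t<1$ and $\Lambda=-\ln(1-t)$. Then

$$\psi(w)\doteq\ln\int e^{w^{\mathrm T}x}d\pi_0\le\Lambda-t,$$

and the covariance $\Sigma_w$ of $d\pi_w=e^{w^{\mathrm T}x-\psi(w)}d\pi_0$ satisfies

$$\Delta(\Sigma_w)\le1+(\tau\sqrt p+2)\Lambda .$$

**Proof.** Both bounds increase with $t$, so we may assume that $w=tu$ with $|u|=1$.

The first bound is the self-concordance estimate of Bubeck and Eldan (2019), whose short proof we recall. Let $\sigma(s)^2$ be the variance of $u^{\mathrm T}X$ under $\pi_{su}$. Its derivative is the third central moment, which is at most $2\sigma(s)^3$ by (F1). Therefore $(1/\sigma)'\ge-1$, and

$$\sigma(s)\le\frac1{1-s} \tag{A.2}$$

for $0\le s<1$, as long as $\psi(su)$ is finite. Since $\frac{d^2}{ds^2}\psi(su)=\sigma(s)^2$, integrating twice gives $\psi(su)\le-\ln(1-s)-s$.

The interval on which $\psi(su)$ is finite is open, by exponential decay. It cannot end before $s=1$, because the last bound and Fatou's lemma would make $\psi$ finite at the endpoint. This proves the first bound.

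For the second, apply Lemma 8(1) to $\Sigma_w$ with $y=u$, and put $E'=E\oplus\mathbb Ru$. Since $u\in E'$, taking the marginal on $E'$ commutes with tilting in the direction $u$. Applying (A.1) to these marginals and using (A.2), we obtain

$$\ln\det(\Sigma_w)_{E'}\ge-\tau\sqrt p\int_0^t\sigma(s)\,ds\ge-\tau\sqrt p\,\Lambda .$$

By the Schur complement formula,

$$\det(\Sigma_w)_{E'}\le\sigma(t)^2\det(\Sigma_w)_E\le e^{2\Lambda}\det(\Sigma_w)_E .$$

It follows that

$$\dim E-\operatorname{tr}(\Sigma_w)_E\le-\ln\det(\Sigma_w)_E\le(\tau\sqrt p+2)\Lambda,$$

and Lemma 8(1) completes the proof. □
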